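\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Tm}{T_{\max}}
\newcommand{\Tf}{\widetilde T}
\newcommand{\F}{\mathcal F}
\newcommand{\Pc}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{The Unconditional Risk of CART Classifiers\\ under a Margin Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fast risk bounds known for CART under a margin condition hold conditionally on the maximal tree. We determine what is left of them when the conditioning is removed. The covariates are uniform on $[0,1]^d$, the Bayes classifier is the single cut $\1_{x^1>1/2}$, and $|2\eta-1|\ge h$. With the Gini index, the worst-case risk of CART is $O(\log n/n)$ if $h>1/3$. If $0<h<1/3$, it is of exact order $1/\log n$ for $d\ge2$, as it is with no margin at all. For $d=1$ it is of order $n^{-1/2}$, up to a factor $\sqrt{\log n}$ when one sample serves for both growing and pruning. With the entropy, the slow rates hold for every $0<h<1$. The lower bounds apply to every pruning rule when $d\ge2$, and to every choice of the temperature when $d=1$.
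\end{abstract}

\noindent{\it Keywords}: Classification, CART, Margin, Lower Bounds, Impurity, Pruning.

\section{Introduction}

The CART method of Breiman, Friedman, Olshen and Stone \cite{BFOS} builds a classifier in three steps. A large tree $\Tm$ is grown by greedy splits, a sequence of subtrees is extracted with a penalty linear in the number of leaves, and a test sample chooses among them. Gey \cite{Gey} analysed the last two steps under a margin condition with parameter $h$. When the three steps use independent samples with sizes of order $n$, she proved that the excess risk of the final classifier is, conditionally on $\Tm$, at most a constant times
\begin{equation}\label{gey}
\inf_{T\preceq\Tm}\Big\{l(\F_T)+\frac{|\Tf|}{hn}\Big\}+\frac{\log n}{hn}.
\end{equation}
Here $|\Tf|$ is the number of leaves of $T$ and $l(\F_T)$ is its approximation error. She left open the analysis of the growing step, which is needed for an unconditional bound.

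One may hope to let $T$ in \eqref{gey} run over all decision trees, at some moderate price. For globally optimized trees this is possible up to logarithms \cite{GMH,XGT}. The mildest test of this hope is a Bayes classifier with two leaves and uniform covariates. There is then no interaction to discover, and empirical risk minimization has risk $O(\log n/n)$ \cite{MN}. We find the worst-case risk of CART on this test. It has a threshold in $h$, and below the threshold two covariates suffice to make it of order $1/\log n$.

Earlier guarantees for the growing step rest on other assumptions. Kearns and Mansour \cite{KM} use a weak learning condition, and Blanc {\it et al.} \cite{BLMT} extend their analysis to corruptions of mass smaller than the target error. Polynomial rates hold under sufficient impurity decrease \cite{CVFL,MW,XCT}. Klusowski and Tian \cite{KT} obtain an upper bound of order $1/\log n$ for additive models. Ghosh {\it et al.} \cite{GMS} show that the population Gini split is unaffected by label noise of constant rate, and leave open the noise depending on $x$ that a margin condition allows. Such noise is known to defeat convex surrogate losses for halfspaces \cite{DGT}.

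The earlier lower bounds for CART that we know of are polynomial in $n$ \cite{TAY}, or concern pointwise errors \cite{CKT}, or need many Boolean covariates \cite{BLQT,BLMT,TKB}. From the last group we borrow the idea of diverting the splits to irrelevant directions. Here a single continuous covariate does so at all scales.

Sections \ref{s2} and \ref{s3} fix the algorithm and the model. Section \ref{s4} states Theorem \ref{main}, on the complete procedure, and then the propositions on growing and on pruning from which it follows. Section \ref{s5} lists what remains open, and Section \ref{s6} contains the proofs.

\section{Classification with CART}\label{s2}

\subsection{Binary classification}

Let $(X,Y)\in[0,1]^d\times\{0,1\}$ have law $P$, let $\eta(x)=P(Y=1\mid X=x)$, and let $f^*$ be a Bayes classifier. The loss of a classifier $f$ is
\[
l(f)=P(f(X)\ne Y)-P(f^*(X)\ne Y)=\E\big[|2\eta(X)-1|\,\1_{f(X)\ne f^*(X)}\big].
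\]
The nodes of a tree $T$ are boxes, that is, products of intervals. We write $\Tf$ for the set of leaves, $\F_T$ for the classifiers that are constant on each leaf, and $l(\F_T)=\min_{f\in\F_T}l(f)$. The relation $T\preceq T'$ means that $T$ is a pruned subtree of $T'$.

\subsection{The CART algorithm}

\paragraph{Growing} The impurity $\psi$ is the Gini index $y(1-y)$ or the entropy $-y\log y-(1-y)\log(1-y)$. Let $\mu_n(t)$ be the proportion of the growing sample in the box $t$, and $\bar Y_t$ its mean label. A node $t$ containing both labels is split into $A=t\cap\{x^j\le z\}$ and $B=t\setminus A$ so as to maximize
\[
\Delta_n(A,B)=\mu_n(t)\psi(\bar Y_t)-\mu_n(A)\psi(\bar Y_A)-\mu_n(B)\psi(\bar Y_B).
\]
The threshold $z$ is a midpoint of consecutive values of $x^j$ observed in $t$. Ties go to the smallest $j$, then to the smallest $z$. The result is a tree $\Tm$ with at most $n$ leaves, all pure.

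\paragraph{Pruning} Let $P_n(f)$ be the error rate of $f$ on the pruning sample. Let $\hat f_T\in\F_T$ be the majority vote on that sample, with label $0$ in case of a tie. For a temperature $\alpha\ge0$, $T_\alpha$ is the smallest $T\preceq\Tm$ minimizing $P_n(\hat f_T)+\alpha|\Tf|/n$. These trees are nested \cite{BFOS}, so there are at most $n$ of them.

\paragraph{Final selection} The CART classifier $\tilde f$ minimizes the error rate on an independent test sample among the $\hat f_{T_\alpha}$.

\section{Methods, Notations and Assumptions}\label{s3}

The growing sample has size $n$ and the test sample has size at least $n/10$. As in \cite{Gey}, two methods are considered.
\begin{description}
\item[M1] The pruning sample is an independent sample of size $n$.
\item[M2] The pruning sample is the growing sample.
\end{description}

Let $H_0=\{x^1\le1/2\}$ and $H_1=\{x^1>1/2\}$. For $0\le h<1$ put $p=(1-h)/2$. We denote by $\Pc_h$ the set of laws such that $X$ is uniform on $[0,1]^d$ and
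\[
\eta\le p\ \text{ on }H_0,\qquad \eta\ge1-p\ \text{ on }H_1 .
\]
Thus $f^*=\1_{H_1}$, and each label is flipped with probability at most $p$. For $h>0$ this is the margin condition of Massart and N\'ed\'elec \cite{MN}, and it implies assumption MA(1) of \cite{Gey}. The class $\Pc_0$ imposes no margin. We study
\[
R_n(h)=\sup_{P\in\Pc_h}\E\,l(\tilde f),
\]
the expectation being over all the samples.

Unless they are called absolute, the positive constants $c,C$ may depend on $h$, $d$ and $\psi$, and may change from line to line. All statements are for $n$ larger than a constant of this kind.

\section{Risk Bounds}\label{s4}

Set $h_c=1/3$ for the Gini index and $h_c=1$ for the entropy.

\begin{theorem}\label{main}
The following bounds hold for both M1 and M2.

\noindent $(i)$ If $h_c<h<1$, then $R_n(h)\le C\log n/n$.

\noindent $(ii)$ If $0\le h<h_c$ and $d\ge2$, then, with $C$ absolute,
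\[
\frac{c}{\log n}\le R_n(h)\le\frac{C}{\log n}.
\]
$(iii)$ If $0<h<h_c$ and $d=1$, then
\[
\frac{c}{\sqrt n}\le R_n(h)\le
\begin{cases}C/\sqrt n&\text{with M1},\\ C\sqrt{\log n/n}&\text{with M2}.\end{cases}
\]
\end{theorem}

\paragraph{Role of the conditioning} If $T$ ranged over all trees, \eqref{gey} would be of order $\log n/n$ on $\Pc_h$. In case $(ii)$, such an unconditional bound fails by a factor of order $n/\log^2n$. Guaranteeing a risk $r$ takes $e^{c/r}$ observations.

\paragraph{Role of the margin} For $d\ge2$, a margin below $h_c$ improves the worst-case risk by at most a constant factor over no margin. For the Gini index the threshold is a noise level $p=1/3$. For the entropy, every noise level $p>0$ allows the logarithmic rate.

\paragraph{Less noise can hurt} If every label is flipped with the same probability $p<1/2$, Gini CART has risk $O(\log n/n)$, by Proposition \ref{root} and Lemma \ref{oracle} below. Our hard distributions arise from this one by restoring some of the flipped labels.

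\subsection{The growing algorithm}

The first Gini split is accurate when $\eta$ varies less within each half than across the boundary. On $\Pc_h$ this is guaranteed when $p<h$, that is, when $h>1/3$.

\begin{proposition}\label{root}
Let $\psi$ be the Gini index and $P\in\Pc_h$. Suppose that $\eta$ has oscillation at most $\omega<h$ on each of $H_0$ and $H_1$. With probability at least $1-1/n$, the root is split along $x^1$ at a threshold $b$ with $|b-1/2|\le C\log n/n$. The constants may depend on $\omega$.
\end{proposition}

Below $h_c$, the first split can be made to overshoot. This leaves a thin layer of $H_1$ attached to $H_0$. Variations of the noise along $x^2$ then attract the following splits, until many cells hold no observation from the layer.

\begin{proposition}\label{grow}
Let $d\ge2$ and $0<h<h_c$.

\noindent $(a)$ For each $n$ there is $P\in\Pc_h$ such that $l(\F_{\Tm})\ge c/\log n$ with probability at least $1-1/n$.

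\noindent $(b)$ For each sequence $s_n\to0$ there is a single $P\in\Pc_h$ such that, for infinitely many $n$, $l(\F_{\Tm})\ge s_n/\log n$ with probability at least $1-1/n$.
\end{proposition}

These bounds cover every pruning or stopping rule and every labelling of the leaves. Part $(b)$ shows that the slowness does not come from letting $P$ depend on $n$. The matching upper bound needs no margin.

\begin{proposition}\label{approx}
Let $P\in\Pc_0$. With probability at least $1-1/n$, some $T\preceq\Tm$ satisfies $|\Tf|\le5\sqrt n\log^2n$ and $l(\F_T)\le C/\log n$, with $C$ absolute.
\end{proposition}

\subsection{The pruning algorithm}

With one covariate, $\Tm$ does contain a very good subtree.

\begin{proposition}\label{line}
Let $d=1$, $h>0$ and $P\in\Pc_h$. With probability at least $1-2/n$:

\noindent $(a)$ for each $r\ge C\log n/n$, some $T\preceq\Tm$ has $l(\F_T)\le r$ and $|\Tf|\le1+8/(h^2r)$;

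\noindent $(b)$ some $T\preceq\Tm$ has $l(\hat f_T)\le C\log^3n/n$.
\end{proposition}

The pruned sequence can miss it. The tree may need of order $\sqrt n$ splits to reach the layer, and a temperature low enough to pay for them also retains the splits that fit noise.

\begin{proposition}\label{prune}
Let $d=1$ and $0<h<h_c$. For M1 and for M2, there are laws in $\Pc_h$, depending on $n$, under which
$\min_{\alpha\ge0}l(\hat f_{T_\alpha})\ge c/\sqrt n$ with probability tending to one.
\end{proposition}

No calibration of the temperature avoids this loss. For these laws \eqref{gey} is of order $n^{-1/2}$ and is attained, while the best pruned subtree has loss $O(\log^3n/n)$. So the infimum in \eqref{gey} cannot be replaced by $\inf_{T\preceq\Tm}l(\hat f_T)$, even with a remainder $o(n^{-1/2})$.

\section{Concluding Remarks}\label{s5}

A margin condition keeps $\eta$ away from $1/2$, but the impurity reacts to all variations of $\eta$, including those that do not affect $f^*$. Below $h_c$, a fast unconditional bound for CART requires some further control of these variations.

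Three points are not settled here. We do not determine the Gini rate at $h=1/3$ exactly. A factor $\sqrt{\log n}$ separates the bounds in $(iii)$ for M2. We also do not claim that the logarithm in $(i)$ is needed.

\section{Proofs}\label{s6}

\subsection{Local Bounds for Splits and Subtrees}

For a box $R$, let $\mu(R)$ be its volume, $\nu(R)=\int_R\eta$, $\eta_R=\nu(R)/\mu(R)$ and $\nu_n(R)=\mu_n(R)\bar Y_R$. The {\it gain} of a split $(A,B)$ of a box $t$ is
\[
G(A,B)=\frac{\mu(A)\mu(B)}{\mu(t)}(\eta_A-\eta_B)^2\le\min(\mu(A),\mu(B)).
\]
With $U=\int_A(\eta-\eta_t)$, one has
\begin{equation}\label{forms}
G(A,B)=\frac{U^2}{\mu(A)}+\frac{U^2}{\mu(B)}
=\min_y\big\{\mu(A)(\eta_A-y)^2+\mu(B)(\eta_B-y)^2\big\}.
\end{equation}
If a function $g$ does not depend on the coordinate being cut, it has the same mean on $A$ and $B$. Jensen's inequality then gives
\begin{equation}\label{proj}
G(A,B)\le\int_t(\eta-g)^2 .
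\end{equation}
Let $G_n$ be the empirical version of $G$, set to $0$ if a child is empty. Let $G^*(t)$ be the supremum of $G$ over the splits of $t$. Let $\hat G(t)$ and $\Delta_n(t)$ be the values of $G$ and $\Delta_n$ at the split chosen by CART. The $\Delta_n(t)$ are nonnegative and telescope, so
\begin{equation}\label{budget}
\sum_{t\text{ internal in }\Tm}\Delta_n(t)\le1 .
\end{equation}

Estimates like $(a)$ and $(b)$ below are standard; see \cite{MW,XCT}.

\begin{lemma}\label{local}
Let $\lambda=C_d\log n/n$, with $C_d$ large enough. There is an event $\Omega$ of probability at least $1-1/n$ on which the following hold.

\noindent $(a)$ For every box $R$, both $|\mu_n(R)-\mu(R)|$ and $|\nu_n(R)-\nu(R)|$ are at most $\sqrt{\lambda\mu(R)}+\lambda$. Hence $\mu_n(R)\le2\mu(R)+2\lambda$ and $\mu(R)\le2\mu_n(R)+3\lambda$. If $\mu(R)\ge16\lambda$, then
\[
|\mu_n(R)/\mu(R)-1|\le2\sqrt{\lambda/\mu(R)},\qquad|\bar Y_R-\eta_R|\le8\sqrt{\lambda/\mu(R)}.
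\]
$(b)$ For every split of every box, $|\sqrt{G_n}-\sqrt G|\le C\sqrt\lambda$, with $C$ absolute.

\noindent $(c)$ A node $t$ with $G^*(t)\ge C\lambda$ is internal, and $\Delta_n(t)\ge G^*(t)/4$. If moreover $\eta_t\in[\beta,1-\beta]$ and $G^*(t)\ge C_\beta\lambda$, then $\hat G(t)\ge\beta G^*(t)/16$.
\end{lemma}

\begin{proof}
$(a)$ Apply Bernstein's inequality and a union bound to the at most $(n+1)^{2d}$ boxes with corners in $n^{-1}\mathbb Z^d$. Any box lies between two of these whose volumes differ by at most $2d/n$, and the four set functions are monotone.

$(b)$ Let $m$ be the smaller volume of the two children. If $m<16\lambda$, both gains are $O(\lambda)$. Otherwise the relative errors on the three masses and the errors on the two means are $O(\sqrt{\lambda/m})$, while $\mu(A)\mu(B)/\mu(t)\le m$.

$(c)$ By $(b)$, $\max G_n\ge G^*(t)/4>0$, so $t$ contains both labels. For the Gini index, $\Delta_n=G_n$. For the entropy, $\Delta_n$ is the sum over the children $R$ of $\mu_n(R)\,\mathrm{KL}(\bar Y_R,\bar Y_t)$. Pinsker's inequality and the $\chi^2$ bound give
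\[
2G_n\le\Delta_n\le G_n/\big(\bar Y_t(1-\bar Y_t)\big).
\]
The first claim follows. For the second, $\mu(t)\ge G^*(t)\ge C_\beta\lambda$ gives $\bar Y_t\in[\beta/2,1-\beta/2]$. The chosen split therefore has $G_n\ge(\beta/2)\max G_n\ge\beta G^*(t)/8$. Apply $(b)$ again.
\end{proof}

We write $\Omega'$ for the same event for the pruning sample. We include in $\Omega$ and $\Omega'$ the almost sure fact that $Y_i=1$ whenever $\eta(X_i)=1$.

The next lemma is a rough form of the inequalities of \cite{Gey}. We prove it because for M2 we need the loss $l$, and \cite{Gey} bounds a loss on the design points.

\begin{lemma}\label{oracle}
Let $P\in\Pc_h$. With probability at least $1-2/n$,
\[
l(\tilde f)\le9\min_{T\preceq\Tm}\{l(\F_T)+a_n|\Tf|\}+r_n
\]
in each of the following cases:

\noindent $(a)$ $h>0$, method M1, $a_n=C/n$ and $r_n=C\log n/n$;

\noindent $(b)$ $h>0$, either method, $a_n=r_n=C\log n/n$;

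\noindent $(c)$ $h=0$, either method, $a_n=C\log^2n/n$ and $r_n=13/\log n$.
\end{lemma}

\begin{proof}
Put $Z(f)=P_n(f)-P_n(f^*)$. Suppose that, for all $T\preceq\Tm$ and $f\in\F_T$,
\begin{equation}\label{dev}
|Z(f)-l(f)|\le l(f)/2+r+a|\Tf| .
\end{equation}
For $\alpha=na$, the definition of $T_\alpha$ then gives $l(\hat f_{T_\alpha})\le3l(\F_T)+4r+4a|\Tf|$ for every $T$.

In case $(a)$, the summands of $Z(f)$ have variance at most $l(f)/h$. Given $\Tm$, there are at most $8^L$ pairs $(T,f)$ with $L$ leaves. Use Bernstein's inequality with failure probability $e^{-3L}/n$ for each pair. This gives \eqref{dev} with $a=C/n$ and $r=C\log n/n$.

In the other cases, note that $\{f\ne f^*\}$ is a disjoint union of at most $|\Tf|$ boxes, each inside $H_0$ or $H_1$. On $\Omega'$, therefore,
\[
|Z(f)-l(f)|\le3\sqrt{\lambda|\Tf|\,\mu(f\ne f^*)}+3\lambda|\Tf| .
\]
In case $(b)$, $\mu(f\ne f^*)\le l(f)/h$ gives \eqref{dev} with $r=0$ and $a=C\lambda$. In case $(c)$, $\mu(f\ne f^*)\le1$ gives it with $r=1/\log n$ and $a=C\lambda\log n$.

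On the test sample, take a union bound over the at most $n$ candidates. With probability at least $1-1/n$, each has empirical excess error within $l/2+r'$ of its loss $l$. Here $r'=C\log n/n$ if $h>0$, by Bernstein's inequality, and $r'=C\sqrt{\log n/n}$ if $h=0$, by Hoeffding's. Hence $l(\tilde f)\le3\min_\alpha l(\hat f_{T_\alpha})+4r'$.
\end{proof}

\subsection{Proof of Proposition \ref{root}}

Work on $\Omega$. The split $(H_0,H_1)$ has gain at least $h^2/4$, and a split along another coordinate has gain at most $\omega^2/4$. By Lemma \ref{local}$(b)$, the root is split along $x^1$ and both children have volume at least $h^2/8$.

The two sides being symmetric, suppose $b>1/2$. Put $A=H_0$, $B=\{1/2<x^1\le b\}$ and $R=\{x^1>b\}$. Merging two adjacent boxes raises the total Gini impurity by their gain $G_n$. Since the cut at $b$ is at least as good as the cut at $1/2$, we get $G_n(A,B)\le G_n(B,R)$. If $B$ contains an observation, this reads
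\[
\mu_n(A)(1-\mu_n(A))(\bar Y_A-\bar Y_B)^2\le\mu_n(R)(1-\mu_n(R))(\bar Y_B-\bar Y_R)^2 .
\]
Fix $0<\delta<h$ with $(1-\delta)(h-\delta)^2>(\omega+\delta)^2$. If $\mu(B)\ge C\lambda$ with $C$ large, the left side is at least $(1-\delta)(h-\delta)^2/4$ and the right side is at most $(\omega+\delta)^2/4$. This is impossible, so $\mu(B)<C\lambda$. \qed

\subsection{An Overshooting Split}

This subsection prepares both lower bounds. Let $0<h<h_c$. Choose $q\in(0,p)$, with $q>1-2p$ in the Gini case. This is possible because $p>1/3$ in that case. Put $c_0=q/32$. Then choose $\gamma\in(0,1/16]$ and $\tau>0$ so small that, with $p'=(1-\gamma)p$,
\[
\tau\le\min(q/2,\,p-q),\qquad\tau^2\le c_0h^2/16,\qquad q-\tau>1-2p'\ \text{ (Gini case only)}.
\]
All our examples have the form
\begin{equation}\label{law}
\eta=\begin{cases}\zeta&\text{if }x^1\le1/2,\\ 1-p&\text{if }1/2<x^1\le1/2+e,\\ 1&\text{if }x^1>1/2+e,\end{cases}
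\qquad|\zeta-q|\le\tau .
\end{equation}
For $d\ge2$, both $\zeta$ and $e\ge0$ are functions of $x^2$. For $d=1$, $\zeta$ is a function of $x^1$ and $e$ is constant. These laws belong to $\Pc_h$.

A node $t$ with at least half of its volume in $H_0$ has $\eta_t\in[q/2,3/4]$. For such a node, on $\Omega$,
\begin{equation}\label{greedy}
G^*(t)\ge C\lambda\quad\Longrightarrow\quad t\text{ is internal and }\hat G(t)\ge c_0G^*(t).
\end{equation}
In particular, {\it if $e\le c_0h^2/16$, the root is split along $x^1$}. Indeed $G^*\ge h^2/4$ at the root, while \eqref{proj} with $g=q\1_{H_0}+\1_{H_1}$ bounds the gain along any other coordinate by $\tau^2+\sup e<c_0h^2/4$.

For an interval $J$ of length $|J|$, write $t(b,J)=\{x^1\le b,\ x^2\in J\}$. The {\it profile} $\xi(z)$ of this box is the mean of $\eta$ over its section $x^1=z$. If $d=1$, read $t(b,J)=[0,b]$, $|J|=1$ and $\xi=\eta$.

A least squares split lies where the regression function crosses the average of the two fitted values \cite{BY,BM}. The next lemma uses a finite sample form of this fact, obtained by the exchange argument of Lloyd's algorithm.

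\begin{lemma}\label{over}
For each $\sigma\in(0,1/2]$ there is $\eps_\sigma>0$ such that the following holds on $\Omega$. Let $t=t(b_0,J)$ be a node with $b_0\ge1/2+\sigma$. Let $\eps\le\eps_\sigma$ satisfy $\lambda\le\eps_\sigma\eps|J|$. Suppose that
\begin{itemize}
\item $\xi\le1-p'$ on $[0,1/2+\eps]$, and $\eta=1$ on $t\cap\{x^1>1/2+\eps\}$;
\item $\sup_{z\le1/2}|\int_0^z(\xi-q')|\le\eps_\sigma$ for some $q'\in[q-\tau,q+\tau]$.
\end{itemize}
If $t$ is split along $x^1$, then its threshold $b$ lies in $[1/2+\eps/2,\ 1/2+2\eps]$.
\end{lemma}

\begin{proof}
Here $o(1)$ refers to $\eps_\sigma\to0$, uniformly in the other parameters for fixed $\sigma$. Let $\xi_0$ equal $q'$ on $[0,1/2]$ and $1$ on $(1/2,b_0]$. By Lemma \ref{local}$(a)$, uniformly in $z\le b_0$,
\[
\mu_n(t(z,J))/|J|=z+o(1),\qquad\nu_n(t(z,J))/|J|=\int_0^z\xi_0+o(1).
\]
The function $x\psi(y/x)$ is uniformly continuous on bounded parts of $\{0\le y\le x\}$. So $\Delta_n/|J|$, for the cut at $z$, is within $o(1)$ of the population impurity decrease for $\xi_0$. The latter is continuous in $(z,q',b_0)$ on a compact set. By strict concavity of $\psi$, its only maximizer in $z$ is $1/2$. Hence $b=1/2+o(1)$, and the mean labels of the left and right children are $y_0=q'+o(1)$ and $y_1=1-o(1)$.

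Let $S(y,z)=y(1-z)^2+(1-y)z^2$ for the Gini index, and $S(y,z)=-y\log z-(1-y)\log(1-z)$ for the entropy. Then $S$ is affine in $y$, and $\psi(y)=S(y,y)=\min_zS(y,z)$. Suppose that shifting the cut moves a nonempty group of observations, with mean label $y$, from child $i$ to child $j$. Optimality of the cut forces
\begin{equation}\label{exch}
S(y,y_i)\le S(y,y_j).
\end{equation}

Since $S(1,y_1)<S(1,y_0)$, the left child has no observation with $x^1>1/2+\eps$. Thus $(b-1/2-\eps)|J|\le3\lambda$, which gives $b\le1/2+2\eps$.

Suppose that $b<1/2+\eps/2$. The box $t\cap\{b<x^1\le1/2+\eps\}$ has volume at least $\lambda/(2\eps_\sigma)$, so its mean label satisfies $y\le1-p'+o(1)$. For the Gini index, $1-p'<(1+q-\tau)/2$ gives $y<(y_0+y_1)/2$, that is, $S(y,y_0)<S(y,y_1)$. For the entropy the same inequality holds, because $S(y,y_0)$ stays bounded while $S(y,y_1)\ge-(1-y)\log(1-y_1)\to\infty$. This contradicts \eqref{exch}.
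\end{proof}

\subsection{Proof of Proposition \ref{grow}}

Let $J',J''$ be adjacent subintervals of $J$ of equal length, and let $W=|\nu(t(b,J'))-\nu(t(b,J''))|$. Then
\begin{equation}\label{second}
G^*(t(b,J))\ge W^2/(4|J|).
\end{equation}
To see this, view $U$ in \eqref{forms} as a function of the threshold on $x^2$. Its second difference at the three endpoints of $J',J''$ is $\pm W$. So $|U|\ge W/4$ at one of them, and $G\ge4U^2/|J|$.

\paragraph{The diverting function} Given a constant $\Lambda\ge1$, define the integer $D$ by $\Lambda\lambda\le2^{-D}<2\Lambda\lambda$, and put
\[
\delta_j^2=\frac1{1600}\Big(\frac1D+2^{-(D-j)/2}\Big),\quad1\le j\le D,\qquad\text{so that}\quad\sum_j\delta_j^2\le\frac5{1600}.
\]
The first term of $\delta_j^2$ will dominate the gain offered by the layer, and the second will dominate the sampling error. Let $\chi_j$ be $+1$ on the left half and $-1$ on the right half of each dyadic interval of length $2^{1-j}$. Define a stopped martingale on $[0,1]$ by
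\[
V_0=0,\qquad V_j=V_{j-1}+\delta_j\chi_j\1_{|V_{j-1}|\le1/2},
\]
and let $\varphi_n=V_D$. Then $|\varphi_n|\le1$.

\begin{lemma}\label{strip}
For each $\theta>0$ there are $\Lambda,c_1>0$ with the following property. Let $\ell>0$, let $n\ge n_0(\theta,\ell)$ and put $\eps=c_1/\log n$. Take a law \eqref{law} such that $e$ and $\zeta-\theta\varphi_n$ are constant on a dyadic interval $I$. Suppose that $\Omega$ holds and that $\Tm$ has a node $t(b,J_0)$ with
\[
1/2+\eps/2\le b\le1/2+2\eps,\qquad|J_0|\ge\ell,\qquad|J_0\setminus I|\le|J_0|/16 .
\]
Then $l(\F_{\Tm})\ge h\eps|J_0|/8$.
\end{lemma}

\begin{proof}
Let $F=\{|\varphi_n|>1/2\}\cup I^c$. Cover $J_0$ by at most two dyadic intervals of length $2^{-k}\in[|J_0|,2|J_0|)$. Since $k\le\log_2(1/\ell)$, we have $\sup|V_k|\to0$ as $n\to\infty$. By orthogonality of the increments, the mean of $\varphi_n^2$ on each of these intervals is at most $6/1600$. Markov's inequality gives
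\[
|F\cap J_0|\le(96/1600+1/16)|J_0|\le|J_0|/8 .
\]
Call an interval $J\subset J_0$ {\it short} if $|J|<4\cdot2^{-D}$. Call it {\it good} if it is not short and $|J\cap F|\le|J|/4$.

{\it A node $t(b,J)$ with $J$ good is split along $x^2$.} Choose a dyadic $Q\subset J$ with $|J|/4<|Q|\le|J|/2$, and write $|Q|=2^{1-j}$. Then $j\le D$, and $Q$ is not contained in $F$. As $|Q|<|I|$, it follows that $Q\subset I$ and that $|V_{j-1}|\le1/2$ on $Q$. The means of $\varphi_n$ on the halves of $Q$ thus differ by $2\delta_j$. By \eqref{second} with $W=\theta\delta_j|Q|/2$,
\[
G^*(t(b,J))\ge\frac{\theta^2\delta_j^2|J|}{256}\ge\frac{\theta^2}{256\cdot1600}\Big(\frac{|J|}{D}+\Lambda\lambda\Big),
\]
where we used $2^{-(D-j)/2}|J|\ge2^{-D}$. Fix $\Lambda$ so large that \eqref{greedy} applies. By \eqref{proj} with $g=\zeta(x^2)$, a split along any other coordinate has gain at most $2\eps|J|$. Since $D\le\log_2n$, this is less than $c_0G^*(t(b,J))$ if $c_1$ is small. The claim follows.

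Descend from $t(b,J_0)$, stopping at each node whose interval is not good. The final intervals partition $J_0$. Those with $|J\cap F|>|J|/4$ have total length at most $|J_0|/2$. So the short ones have total length at least $|J_0|/2$.

The box $\{|x^1-1/2|\le2\eps,\ x^2\in J_0\}$ holds at most $9n\eps|J_0|$ observations. The short intervals whose node contains one of them have total length at most
\[
9n\eps|J_0|\cdot8\Lambda\lambda=72\Lambda C_dc_1|J_0|\le|J_0|/4
\]
if $c_1$ is small. For each remaining short $J$, all observations in $t(b,J)$ have $x^1<1/2-2\eps$. So do all thresholds on $x^1$ below that node. Hence no $f\in\F_{\Tm}$ depends on $x^1$ within $\{|x^1-1/2|\le\eps/2,\ x^2\in J\}$, and $f\ne f^*$ on half of this box. Summing over these $J$ gives $\mu(f\ne f^*)\ge\eps|J_0|/8$.
\end{proof}

\paragraph{Part (a)} Take $\theta=\tau$, $\zeta=q+\tau\varphi_n(x^2)$ and $e=\eps=c_1/\log n$. On $\Omega$ the root is split along $x^1$. Its profile is constant on $[0,1/2]$, so Lemma \ref{over} applies with $\sigma=1/2$. Apply Lemma \ref{strip} to the left child, with $I=J_0=[0,1]$.

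\paragraph{Part (b)} We place one copy of this example in each of infinitely many bands. Let $\eps_{1/2}$ be the constant of Lemma \ref{over} for $\sigma=1/2$. Fix
\[
0<\eps_*<\min\Big(\eps_{1/2},\ \frac{c_0h^2}{16},\ \frac{\tau}{16},\ \frac{c_0\gamma^2\tau^2}{8192}\Big),\qquad c_2=\frac{c_0h^2\eps_*}4 .
\]
Fix $0<\theta\le\tau/4$ with $\theta^2<c_2$, and take $\Lambda,c_1$ from Lemma \ref{strip}. Let $I_i=(2^{-i-1},2^{-i}]$ for $i\ge0$, and fix an odd $i_0$ with $2^{-i_0}\le\gamma$. Call $i$ {\it active} if it is even and larger than $i_0$. Each active $i$ receives a large integer $n_i$, with $c_1/\log n_i\le\eps_*$. For $x^2\in I_i$ set
\[
\zeta=q+(-1)^i\frac\tau2+\theta\varphi_{n_i}\1_{i\text{ active}},\qquad
e=\begin{cases}\eps_*&\text{if }i<i_0,\\ c_1/\log n_i&\text{if $i$ is active},\\0&\text{otherwise.}\end{cases}
\]
Fix an active $i$, let $n=n_i$ and work on $\Omega$. Each requirement below that $n_i$ be large is independent of the other $n_j$.

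The root is split along $x^1$. By Lemma \ref{over} with $\eps=\eps_*$, its threshold $b_0$ lies in $[1/2+\eps_*/2,1/2+2\eps_*]$. Follow the nodes $t(b_0,J)$ whose interval $J$ contains the centre of $I_i$, for as long as the splits are along $x^2$. Put $\ell_i=c_2|I_i|/2$, and consider such a node with $|J|\ge\ell_i$. The cut at $x^1=1/2$ gives $G^*\ge h^2\eps_*|J|/4$. By \eqref{greedy}, the node is internal and $\hat G\ge c_2|J|$. It is split along $x^1$ or $x^2$, since the other gains vanish.

Suppose it is split along $x^2$. If $J\subset I_i$, then \eqref{proj} would give $\hat G\le\theta^2|J|<c_2|J|$. So $J\not\subset I_i$, and $|J|\ge|I_i|/2$. Both children have volume at least $\hat G$, so their intervals have length at least $\ell_i$. By induction, and because $\Tm$ is finite, we reach a node $t(b_0,J)$ with $|J|\ge\ell_i$ that is split along $x^1$.

We claim that this node has $|J\setminus I_i|\le\gamma|J|$. Otherwise $J$ contains two adjacent intervals of length $\gamma|J|/4$ that lie in consecutive bands, for the following reasons.
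\begin{itemize}
\item If the right end of $J$ is in $I_k$ with $k\le i-2$, then $J$ contains $I_{k+1}$ and the right half of $I_{k+2}$. Both have length at least $|J|/16$.
\item If not, $|J|\le4|I_i|$. One component of $J\setminus I_i$ is longer than $\gamma|J|/2$, and at least half of it lies in the band next to $I_i$. The adjacent half of $I_i$ lies in $J$ and has length at least $|J|/8$.
\end{itemize}
Values of $\zeta$ on consecutive bands differ by at least $\tau/2$. For these two intervals, $W\ge(\gamma|J|/4)(\tau/4-2\eps_*)\ge\gamma\tau|J|/32$. By \eqref{second} and \eqref{greedy}, $\hat G\ge c_0\gamma^2\tau^2|J|/4096>2\eps_*|J|$. By \eqref{proj} with $g=\zeta(x^2)$, this excludes a split along $x^1$, and the claim is proved.

Consequently $J\subset I_{i-1}\cup I_i\cup I_{i+1}$, and $e=0$ on $J\setminus I_i$. Lemma \ref{over} applies to $t(b_0,J)$ with $\sigma=\eps_*/2$ and $\eps=c_1/\log n_i$. Lemma \ref{strip}, applied to the left child with $I=I_i$, gives
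\[
l(\F_{\Tm})\ge\frac{hc_1\ell_i}{8\log n_i}.
\]
It remains to choose the $n_i$ increasing, and so large that $s_{n_i}\le hc_1\ell_i/8$. \qed

\subsection{Proof of Proposition \ref{approx}}

As in \cite{KM,KT}, each split is charged to a bounded potential. The impurity alone does not suffice without a margin, so we add a second potential. For a box $t$, let
\[
u_t=\frac1{\mu(t)}\int_{t\cap H_1}(2\eta-1),\qquad v_t=\frac1{\mu(t)}\int_{t\cap H_0}(1-2\eta),
\]
and put $m_t=\min(u_t,v_t)$ and $w_t=u_t+v_t\le1$. Then $2\eta_t-1=u_t-v_t$ and $l(\F_T)=\sum_{t\in\Tf}\mu(t)m_t$. If a fraction $s\in(0,1)$ of $t$ lies in $H_1$, the cut at $x^1=1/2$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{uv}
G^*(t)\ge\frac{\mu(t)}4\Big[\frac{u_t^2}s+\frac{v_t^2}{1-s}-(u_t-v_t)^2\Big]\ge\mu(t)u_tv_t\ge\frac{\mu(t)m_tw_t}2 .
\end{equation}

Work on $\Omega$. Form $T$ by stopping at the first nodes with $m_t\le1/\log n$ or $\mu(t)\le n^{-1/2}$. An earlier node has $G^*(t)\ge n^{-1/2}/\log^2n$, which is much larger than $\lambda$. By Lemma \ref{local}$(c)$ it is internal in $\Tm$, and \eqref{budget} gives $|\Tf|\le5\sqrt n\log^2n$. It suffices to prove that
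\begin{equation}\label{ent}
\sum_{t\in\Tf}\mu(t)m_t\log\frac1{\mu(t)}\le C
\end{equation}
with $C$ absolute, for then $l(\F_T)\le(1+2C)/\log n$.

Expand the logarithm along the path from the root. The leaves $t'$ below a node $R$ satisfy $\sum\mu(t')m_{t'}\le\mu(R)m_R$. So the left side of \eqref{ent} is at most $\sum\mu(t)E_t$, where $t$ runs over the internal nodes of $T$ and
\[
E_t=\pi m_A\log\frac1\pi+(1-\pi)m_B\log\frac1{1-\pi}.
\]
Here $A,B$ are the children of $t$, named so that $\pi=\mu(A)/\mu(t)\le1/2$.

Let $\phi(x,y)=x\log(x/y)-x+y\ge0$ and
\[
K_t=\pi\big[\phi(u_A,u_t)+\phi(v_A,v_t)\big]+(1-\pi)\big[\phi(u_B,u_t)+\phi(v_B,v_t)\big].
\]
The quantity $\mu(t)K_t$ is the increase of $\sum\mu\,(u\log u+v\log v)$ caused by splitting $t$. Hence $\sum\mu(t)K_t\le2\max_{[0,1]}|x\log x|\le1$.

Suppose that $m_t=u_t$, the other case being symmetric. Use Young's inequality $xs\le\phi(x,y)+y(\exp(s)-1)$ with $s=\frac12\log(1/\pi)$. Use also $(1-\pi)u_B\le u_t$ and $-\log(1-\pi)\le2\pi$. This gives
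\[
E_t\le2K_t+4m_t\sqrt\pi .
\]

If $w_t>1/2$, then \eqref{uv} and Lemma \ref{local}$(c)$ give $\mu(t)m_t\le16\Delta_n(t)$.

If $w_t\le1/2$, then $\eta_t\in[1/4,3/4]$, so $\hat G(t)\ge\mu(t)m_tw_t/128$. Put $\delta=\max(|u_A-u_t|,|v_A-v_t|)$. Since $\hat G(t)=\mu(t)\frac\pi{1-\pi}(\eta_A-\eta_t)^2\le2\mu(t)\pi\delta^2$, we get $\pi\delta^2\ge m_tw_t/256$. Taylor's formula gives $\phi(x,y)\ge(x-y)^2/(2\max(x,y))$. Therefore
\[
K_t\ge\frac{\pi\delta^2}{2(w_t+\delta)}\ge\frac14\min\Big(\frac{\pi\delta^2}{w_t},\,\pi\delta\Big)\ge\frac{m_t\sqrt\pi}{1024}.
\]

In both cases $\mu(t)E_t\le4098\,\mu(t)K_t+64\,\Delta_n(t)$. Summing and using \eqref{budget} proves \eqref{ent}. \qed

\subsection{Proof of Proposition \ref{line}}

Work on $\Omega\cap\Omega'$. Let $m(t)=\min(\mu(t\cap H_0),\mu(t\cap H_1))$. The cut at $1/2$ gives $G^*(t)\ge h^2m(t)/2$. So a node with $m(t)>r\ge C\lambda$ is internal and has $\Delta_n(t)\ge h^2r/8$. Follow the nodes containing $1/2$ down to the first one, $t'$, with $m(t')\le r$. By \eqref{budget} this takes at most $8/(h^2r)$ splits. Let $T$ consist of these splits. All its leaves except $t'$ lie in $H_0$ or $H_1$, which proves $(a)$.

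For $(b)$ take $r=\log^3n/n$. Each child $A$ of a node $t$ satisfies $\Delta_n(t)\le\mu_n(A)(1+\log n)$. This is clear for the Gini index. For the entropy, $\Delta_n(t)/\mu_n(t)$ is the empirical mutual information of $Y$ and $\1_A$ in $t$. It is at most the entropy of $\1_A$, hence at most $\pi(1+\log(1/\pi))$, where $\pi=\mu_n(A)/\mu_n(t)\ge1/n$.

So every leaf other than $t'$ has volume at least $c\log^2n/n$, and its vote is correct by Lemma \ref{local}$(a)$. If $\mu(t')\le4r/h$, the leaf $t'$ costs at most $4r/h$. Otherwise $|2\eta_{t'}-1|\ge h/2$, the vote follows the larger side of $t'$, and the cost is at most $r$. \qed

\subsection{Proof of Proposition \ref{prune}}

Let $\rho=\rho_n$ be such that $1/(8\rho)$ is an integer and $\rho\sqrt n\to\rho_0$. The constant $\rho_0>0$ is chosen in Step 4. Put $c_3=c_0\tau^2/32$ and $e=\eps=c_3\rho/4$. In \eqref{law}, let $\zeta$ equal $q+\tau$ and $q-\tau$ alternately on consecutive intervals of length $\rho$ in $[0,1/4]$, and let $\zeta=q$ on $(1/4,1/2]$. Write $N(A)$ for the number of pruning observations in $A$.

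\paragraph{Step 1: reaching the layer takes many splits} Work on $\Omega$. By Lemma \ref{over}, the root threshold $b$ lies in $[1/2+\eps/2,1/2+2\eps]$. Every interval $A\subset[0,b]$ satisfies $|\int_A(\eta-q)|\le\tau\rho+2\eps\le\rho$.

Let $t=(a,b]$ be a node with $a\le1/8$. Then $|\eta_t-q|\le\tau/2$ for large $n$. The interval $(a,a+2\rho]$ contains an interval of length $\rho$ on which $\eta$ is constant and equal to $q\pm\tau$. At one of its endpoints $|U|\ge\tau\rho/4$, so $G^*(t)\ge\tau^2\rho/32$ by \eqref{forms}. By \eqref{greedy}, $\hat G(t)\ge c_3\rho$.

Now bound the gain of a cut at $z$ by taking $y=q$ in \eqref{forms}. The left child contributes at most $\rho^2/(z-a)$. The right child contributes at most $2\eps$ if $z\ge1/4$, by Jensen's inequality, and at most $4\rho^2\le2\eps$ if $z<1/4$. The chosen cut therefore has $z-a\le2\rho/c_3$.

Let $k=\lfloor c_3/(16\rho)\rfloor$. After $k$ such splits, starting from $[0,b]$, the rightmost node still contains $(1/8,b]$. A subtree with at most $k$ leaves thus has a leaf containing this interval, so
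\begin{equation}\label{small}
|\Tf|\le k\quad\Longrightarrow\quad l(\F_T)\ge h\eps/2 .
\end{equation}
Note also that $n\eps/k\le5\rho_0^2$ for large $n$.

\paragraph{Step 2: many leaves reward overfitting} There is $w>0$, depending only on $q$, such that with probability tending to one, $\Tm$ has at least $wn$ leaves in $[0,1/2]$ that hold exactly one pruning observation, with label $1$. This is a variant of the count of label alternations in \cite{EK}.

Take $\lfloor n/20\rfloor$ disjoint intervals of length $5/n$ in $(1/4,1/2]$. For each, consider the event that it holds exactly three growing observations, in its first, third and last fifths, with labels $0,1,0$. For M1, require also that it holds exactly one pruning observation, in its third fifth, with label $1$. Leaves are pure and cuts are midpoints. So on this event the leaf of the middle observation contains the third fifth and lies within the interval.

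The probability of the event tends to a limit at least $\exp(-10)q^2(1-q)^2$. Changing one observation changes the number of such intervals by at most two. The bounded differences inequality proves the claim.

\paragraph{Step 3: a classifier with small loss fits little noise} Let $E_\alpha=\{x\le1/2:\hat f_{T_\alpha}(x)=1\}$ and $\kappa=w/5$. There is a constant $C_\kappa$, independent of $\rho_0$, such that with probability tending to one, for all $\alpha$,
\begin{equation}\label{count}
\mu(E_\alpha)\le\eps\quad\Longrightarrow\quad N(E_\alpha)\le C_\kappa n\eps+\kappa|\Tf_\alpha| .
\end{equation}

For M1, condition on $\Tm$. A fixed set $E$ with $\mu(E)\le\eps$ has $\E\exp(sN(E))\le\exp(n\eps\exp(s))$. Take $s=3/\kappa$ and $C_\kappa=(\exp(s)+1)/s$. Then $N(E)>C_\kappa n\eps+\kappa L$ has probability at most $\exp(-3L-n\eps)$. Sum over the at most $8^L$ labelled subtrees with $L$ leaves, and then over $L$.

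For M2, call {\it blocks} the intervals on which $\eta$ was defined to be constant. Condition on the numbers of observations in the blocks and on the labels read from left to right. These determine the whole pruned sequence in terms of ranks, and in particular the ranks of the observations in each $E_\alpha$. Within the blocks, the positions are uniform order statistics, independent between blocks. We may assume that each block of length $\ell$ holds at most $2n\ell$ observations. Indeed this depends only on the conditioning variables, and it holds on $\Omega$.

Attach to each observation its distance to the previous observation in its block, or to the left end of the block if there is none. Since cuts are midpoints, $\mu(E_\alpha)$ is at least half the sum of the spacings attached to the $m=N(E_\alpha)$ observations in $E_\alpha$. In a block of length $\ell$ with $N'$ observations, any $j$ of these spacings have a joint density bounded by $(N'/\ell)^j$. So our $m$ spacings have a joint density bounded by $(2n)^m$. The conditional probability that their sum is at most $2\eps$ is therefore at most $(4n\eps)^m/m!$. This is at most $\exp(-m)$ when $m\ge30n\eps$. A union bound over the at most $n$ trees gives \eqref{count} with $C_\kappa=30$.

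\paragraph{Step 4: no temperature is suitable} Work on $\Omega\cap\Omega'$ and on the events of Steps 2 and 3. Suppose that $f=\hat f_{T_\alpha}$ has $l(f)<h\eps/2$. Then $\mu(E_\alpha)\le\eps$, and $L=|\Tf_\alpha|>k$ by \eqref{small}.

Compare $f$ with the two-leaf classifier $\1_{x>b}$, which makes no error beyond $1/2+2\eps$. Optimality of $T_\alpha$ and \eqref{count} give
\[
\alpha(L-2)\le N(E_\alpha)+N\big((1/2,1/2+2\eps]\big)\le(C_\kappa+5)n\eps+\kappa L .
\]
Hence $\alpha\le2\kappa+10(C_\kappa+5)\rho_0^2$. We fix $\rho_0$ so small that this is at most $3\kappa$.

Next compare $f$ with the classifier in $\F_{\Tm}$ obtained by setting $f$ to $1$ on the leaves of Step 2. At most $N(E_\alpha)$ of these leaves already had label $1$, and each of the others saves one error. Since $\Tm$ has at most $n$ leaves,
\[
\alpha n\ge wn-N(E_\alpha)\ge(4\kappa-C_\kappa\eps)n .
\]
The two bounds on $\alpha$ are incompatible for large $n$. So every $\hat f_{T_\alpha}$ has loss at least $h\eps/2\ge c/\sqrt n$. \qed

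\subsection{Proof of Theorem \ref{main}}

The loss is at most $1$, so the exceptional events add $O(1/n)$ to the upper bounds.

$(i)$ Here $\psi$ is the Gini index and $p<h$. Apply Proposition \ref{root} with $\omega=p$, then Lemma \ref{oracle}$(b)$ with the two-leaf subtree.

$(ii)$ Since $\Pc_h\subset\Pc_0$, the upper bound follows from Proposition \ref{approx} and Lemma \ref{oracle}$(c)$. The term $a_n|\Tf|$ is $o(1/\log n)$, so the constant is absolute for large $n$. Since $\tilde f\in\F_{\Tm}$, the lower bound for $h>0$ follows from Proposition \ref{grow}$(a)$. For $h=0$, use $\Pc_{1/4}\subset\Pc_0$.

$(iii)$ The lower bound follows from Proposition \ref{prune}. For M1, combine Proposition \ref{line}$(a)$ at $r=n^{-1/2}$ with Lemma \ref{oracle}$(a)$. For M2, take $r=\sqrt{\log n/n}$ and use Lemma \ref{oracle}$(b)$. \qed

\end{document}
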